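# When Particles Solve the Wasserstein Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization problems over probability measures are usually solved by moving $N$ particles. Particles cannot split, whereas the first-order conditions of Lanzetti, Terpin, and Dörfler test a measure against variations that do. As a result, KKT points of the particle problem can converge to measures that violate those conditions. We determine how much local optimality removes this defect. For semiconcave objectives and constraints in dimension $d$, a configuration that cannot be improved by moving each particle by $r$ satisfies the Wasserstein conditions up to $O((N^2r^{d-1})^{-1/(d+1)})$. This is sharp for every $r$ between the critical radius $N^{-2/(d-1)}$ and the particle spacing $N^{-1/d}$. For problems built from smooth functionals and transport costs to regular $k$-dimensional references, no radius is needed: every local minimizer has the optimal residual $O(N^{-1/k})$, and spurious critical points have order $N$ unstable directions. The costs need no twist or curvature condition. We give applications to distributionally robust optimization, barycenters, and noisy particle descent.

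## 1 Main result

For $d\ge2$, consider the problem
$$
\inf_{\mu\in\mathcal P_2(\mathbb R^d)}\mathcal G_0(\mu)\quad\text{subject to}\quad \mathcal G_j(\mu)\le0,\quad j=1,\dots,m,\tag{1.1}
$$
and its particle version
$$
\inf_{X\in(\mathbb R^d)^N}\mathcal G_0(\mu_X)\quad\text{subject to}\quad \mathcal G_j(\mu_X)\le0,\qquad \mu_X:=\frac1N\sum_{i=1}^N\delta_{x_i}.\tag{1.2}
$$

In the first-order theory of [1], a subgradient is the law of a pair $(x,g)$, a position and a "force". The force need not be a function of the position. The multiplier form of the optimality conditions asks for a coupling of subgradients under which $\sum_j\lambda_jg_j=0$ *almost surely*. The KKT conditions of (1.2) only ask that this sum vanish *on average* over the mass of each particle. The difference can persist as $N\to\infty$. Our main result says when it disappears.

> **Informal theorem.** Consider configurations in a fixed bounded set.
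>
> (i) Suppose the $\mathcal G_j$ are semiconcave. Configurations that are optimal among displacements of size $r\gg N^{-2/(d-1)}$ accumulate only at solutions of the Wasserstein optimality conditions. The exponent is optimal.
>
> (ii) Suppose the $\mathcal G_j$ are sums of smooth functionals and transport costs to regular $k$-dimensional references. Then every local minimizer of (1.2), however small its basin, satisfies those conditions up to $O(N^{-1/k})$. The rate is optimal.

A small example shows what is at stake. Let $\nu$ be uniform on $[-\frac12,\frac12]^2$, let $|\theta|=1$, and consider
$$
\inf_\mu\ \int\theta\cdot x\,d\mu(x)\quad\text{subject to}\quad \tfrac12W_2^2(\mu,\nu)\le\tfrac12.\tag{1.3}
$$
The Wasserstein condition reads $\theta+\lambda(x-y)=0$ along an optimal plan. It singles out the translate of $\nu$ by $-\theta$, with value $-1$.

Now cut the square into $N$ equal vertical strips, as in [3, Remark 2]. Place a particle at the center of each strip, and translate all particles by $-t\theta$, where $t=(\frac{11}{12}-\frac1{12N^2})^{1/2}$. This is a KKT point of the particle problem, with multiplier $1/t$. Its value tends to $-\sqrt{11/12}$, so adding particles does not help. Our results show that this point has order $N$ unstable directions, and that every local minimizer has value $-1+O(\log N/N)$.

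### 1.1 The broader context

**Distributionally robust optimization (DRO).** For a nonlinear risk, the worst case over a Wasserstein ball is often sought by local search over a finite set of scenarios. A spurious solution underestimates the risk, as in (1.3).

**Barycenters.** Free-support methods minimize a sum of squared Wasserstein distances over particle positions [19].

**Learning from data.** Transport losses to an empirical measure are not differentiable at measures whose mass they split. Guarantees for them should not deteriorate as the dataset grows.

### 1.2 Related work

Optimality conditions for (1.1) were derived in [2] for differentiable problems and in [1] for nonsmooth ones. For smooth functionals, the particle gradient coincides with the Wasserstein gradient, a fact that underlies mean-field analyses such as [10]. Global minimizers of particle problems can be handled by $\Gamma$-convergence; see [9] for a recent instance. Neither argument applies to local solutions of a nonsmooth problem.

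The closest work is that of Mérigot, Santambrogio, and Sarrazin [3] on the objective $W_2^2(\cdot,\nu)$. They exhibit critical points of high energy and exclude them when the particles are well separated. Limits of critical points satisfy an averaged, "Lagrangian", condition, studied in [4]. For the sliced Wasserstein distance, [5] establishes this limit condition and proves instability of planar critical measures that contain a segment. The Clarke-type subdifferential of [6] also averages forces [6, Remark 4.12]. Second derivatives of semi-discrete costs at fixed $N$ are computed in [7, 8]. To our knowledge, no earlier publication derives the unaveraged conditions for a general class of problems from local optimality of particles.

### 1.3 Contributions in more detail

First, we show that a small random displacement of the particles recovers a fixed fraction of the descent available through splitting (Proposition 2.4). This gives the sharp law relating radius, number of particles, and residual (Theorem 3.2). It uses only semiconcavity, so it is uniform over all datasets in a bounded set.

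Second, we show that for transport costs with regular references, splitting forces large negative curvature in many directions (Proposition 2.6). This gives an inequality between residual and Morse index at every configuration (Theorem 3.3), and hence a result for all constrained local minimizers (Theorem 3.4).

Third, we prove sharpness (Section 3.2) and derive applications, including a global guarantee for nonconvex DRO (Section 4). The proofs for Sections 2 and 3 are in the appendices.

## 2 Subgradients and particle variations

### 2.1 Preliminaries

We write $B_R$ for the closed ball of radius $R$ in $\mathbb R^d$, assume $N\ge2$, and abbreviate $\mathcal J(X):=\mathcal J(\mu_X)$. On $(\mathbb R^d)^N$ we use $\langle u,v\rangle=\frac1N\sum_iu_i\cdot v_i$ and its norm $\|\cdot\|$. Constants $C$ may change from line to line but never depend on $N$ or on the configuration. We set
$$
|\partial\mathcal J|(X):=\limsup_{X'\to X}\frac{(\mathcal J(X)-\mathcal J(X'))^+}{\|X-X'\|},\qquad
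D^2\mathcal J(X)[v]:=\limsup_{t\searrow0}\frac{\mathcal J(X+tv)+\mathcal J(X-tv)-2\mathcal J(X)}{t^2}.
$$
For $\kappa\ge0$, the *index* $\operatorname{ind}_\kappa\mathcal J(X)$ is the largest dimension of a subspace on which $D^2\mathcal J(X)[v]<-\kappa\|v\|^2$ for all $v\neq0$.

A *variation* at $\mu$ is the law $\xi\in\mathcal P_2(\mathbb R^d\times\mathbb R^d)$ of a pair $(x,g)$ with $x\sim\mu$. We write $\|\xi\|_p:=(\int|g|^pd\xi)^{1/p}$. If $\mu=\mu_X$, let $\xi_i$ be the law of $g$ given $x=x_i$, and let $\bar g_i$ be its mean. The *splitting* of $\xi$ is
$$
\operatorname{spl}(\xi):=\frac1N\sum_i\int|g-\bar g_i|\,d\xi_i(g).
$$

For continuous $\mathcal J$, the general subdifferential $\partial\mathcal J(\mu)$ consists of the $W_2$-limits of regular subgradients at measures $\mu_n\to\mu$ [1, Definition 2.2].

The *lift* of $\mathcal J$ is $\tilde{\mathcal J}(Z):=\mathcal J(\operatorname{law}Z)$, for $Z\in L^2:=L^2([0,1];\mathbb R^d)$. We use the following theorem of Gangbo and Tudorascu [16]. Suppose $\tilde{\mathcal J}$ is Fréchet differentiable at some $Z\sim\mu$. Then $\mathcal J$ is Wasserstein differentiable at $\mu$, with a tangent gradient $\phi\in L^2(\mu)$, and $\tilde{\mathcal J}$ is Fréchet differentiable at every $Z\sim\mu$, with gradient $\phi(Z)$. In this case $(\mathrm{Id},\phi)_\#\mu$ is a regular subgradient, and we write $\nabla\mathcal J(\mu):=\phi$.

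### 2.2 Semiconcave functionals

**Definition 2.1 (Semiconcavity).** We call $\mathcal J:\mathcal P_2(\mathbb R^d)\to\mathbb R$ *semiconcave* if on every ball of $L^2$ there is $\Lambda>0$ such that $\tilde{\mathcal J}-\frac\Lambda2\|\cdot\|_{L^2}^2$ is concave and
$$
|\tilde{\mathcal J}(Z)-\tilde{\mathcal J}(Z')|\le\Lambda\,\mathbb E\big[(1+|Z|+|Z'|)\,|Z-Z'|\big].\tag{2.1}
$$
We call it *smooth* if, in addition, its lift is $C^1$. For measures supported in $B_R$, $\Lambda$ refers to the ball of radius $R+2$ about the origin of $L^2$.

Expected values and interaction energies of $C^2$ functions with bounded Hessian are smooth. A *transport cost* is a functional
$$
\mathcal W(\mu):=\min_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma,
$$
where $\Gamma(\mu,\nu)$ is the set of transport plans, the reference $\nu\in\mathcal P(\mathbb R^q)$ has compact support, $c\in C^2(\mathbb R^d\times\mathbb R^q)$, and $\nabla_{xx}^2c$ is bounded on $\mathbb R^d\times\operatorname{supp}\nu$.

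Transport costs are semiconcave. Indeed, glue to $Z$ an optimal partner $Y$. Then $Z'\mapsto\mathbb E\,c(Z',Y)$ majorizes the lift, touches it at $Z$, and has both required properties with a uniform $\Lambda$. The class is also closed under nonnegative combinations, and under averages and finite-valued infima of families with common constants. In particular, it contains the squared sliced Wasserstein distance to a compactly supported measure.

**Definition 2.2 (Limiting gradient).** A *limiting gradient* of $(\mathcal G_0,\dots,\mathcal G_m)$ at $\mu$ is a $W_2$-limit $\alpha$ of
$$
(\mathrm{Id},\nabla\mathcal G_0(\mu_n),\dots,\nabla\mathcal G_m(\mu_n))_\#\mu_n,
$$
where $\mu_n\to\mu$ and all lifts are differentiable at $\mu_n$. For $\lambda\in\mathbb R_{\geq0}^{m+1}$, we put $\mathcal L_\lambda:=\sum_j\lambda_j\mathcal G_j$ and denote by $\alpha_\lambda$ the law of $(x,\sum_j\lambda_jg_j)$ under $\alpha$.

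**Proposition 2.3 (Properties of limiting gradients).** *Let all functionals be semiconcave and all base measures be supported in $B_R$.*

*(i) Limiting gradients exist and satisfy $|g_j|\le\Lambda(1+2R)$ almost surely. Every sequence of limiting gradients at $\mu_n\to\mu$ has a subsequence converging to a limiting gradient at $\mu$.*

*(ii) The variation $\alpha_\lambda$ is a limiting gradient of $\mathcal L_\lambda$, and $\alpha_\lambda\in\partial\mathcal L_\lambda(\mu)$.*

*(iii) If $\xi$ is a limiting gradient of $\mathcal J$ at $\mu$, $(Z,G)\sim\xi$, and $|Z'|\le R+1$, then*
$$
\mathcal J(\operatorname{law}Z')\le\mathcal J(\mu)+\mathbb E\big[G\cdot(Z'-Z)+\tfrac\Lambda2|Z'-Z|^2\big].\tag{2.2}
$$
*In particular, $\|\bar g\|\le|\partial\mathcal J|(X)$ when $\mu=\mu_X$.*

*(iv) A smooth functional has its gradient as its only limiting gradient. Every limiting gradient of a transport cost is the law of $(x,\nabla_xc(x,y))$ under an optimal plan.*

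### 2.3 Random displacements detect splitting

For $N^{-2/(d-1)}\le r\le N^{-1/d}$, define
$$
\delta=\delta(N,r):=(N^2r^{d-1})^{-1/(d+1)}.\tag{2.3}
$$
In this range, $r\le N^{-1/d}\le\delta\le1$.

**Proposition 2.4 (Random displacement).** *Let $\mathcal J$ be semiconcave, $X\in B_R^N$, and $\xi$ a limiting gradient at $\mu_X$. Let $|u_i|\le1$, and let $\omega_1,\dots,\omega_N$ be independent and uniform on $B_1$. For $r$ as in (2.3), the configuration $X'=X+\frac r2(u+\omega)$ satisfies*
$$
\mathbb E\,\mathcal J(X')\le\mathcal J(X)+\frac r2\langle\bar g,u\rangle-\frac rC\operatorname{spl}(\xi)+C\Lambda r\delta,
\qquad \operatorname{Var}\mathcal J(X')\le(C\Lambda r\delta)^2,
$$
*with $C=C(d,R)$.*

The mechanism is an exchange. Two suitably placed particles, each pulled in two directions, can trade halves of their forces. The price is quadratic in a small distance $h$, while the gain is linear in $r$. This is why a radius far below the particle spacing suffices.

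**Comparison with the literature.** The exchange partners are found by packing tubes. Related packing bounds appear in [3, Theorem 3] and, for singular sets of convex functions, in [15]. We assume no separation of the particles.

### 2.4 Curvature detects splitting

**Definition 2.5 (Regular measure).** Let $k\ge2$. A finite measure on $\mathbb R^q$ is *$k$-regular* if it equals $\Phi_\#(\rho\,\mathbf 1_\Omega\,dz)$, where $\Omega\subset\mathbb R^k$ is a finite union of disjoint convex bodies, $\rho$ is measurable and lies between two positive constants, and $\Phi\in C^2(\mathbb R^k;\mathbb R^q)$.

The map $\Phi$ need not be injective or of full rank. The definition therefore covers densities bounded above and below on finite unions of convex bodies, and on compact $C^2$ submanifolds of dimension at most $k$. It also covers finitely supported measures and finite mixtures of all these.

Let $\mathcal W$ be a transport cost whose reference satisfies $\nu\ge\Phi_\#(\rho\mathbf 1_\Omega dz)$. Let $\gamma=\frac1N\sum_i\delta_{x_i}\times\gamma_i$ be an optimal plan at $\mu_X$, with $\gamma_i$ the law of $y$ given $x=x_i$, and write $\gamma_i=p_i\nu$. On $\Omega$, put
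$$
\beta_i:=(p_i\circ\Phi)\rho\,dz,\qquad g_i(z):=\nabla_xc(x_i,\Phi(z)),\qquad
\Sigma_i:=\int(g_i-\hat g_i)(g_i-\hat g_i)^\top d\beta_i.
$$
Here $\hat g_i$ is the $\beta_i$-average of $g_i$, or $0$ if $\beta_i=0$. When $\nu$ equals the regular measure, $\Sigma_i$ is the covariance of the force on particle $i$. Let $\Sigma:=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$.

**Proposition 2.6 (Curvature).** *For $X\in B_R^N$ and $h\in(0,1]$, there is a subspace $V_h\subset(\mathbb R^d)^N$ of codimension at most $Ch^{-k}$ such that*
$$
D^2\mathcal W(X)[v]\le C\|v\|^2-\frac{\langle v,\Sigma v\rangle}{Ch^2}\qquad\text{for all }v\in V_h.
$$
*The constant depends only on $R$, $c$, $\operatorname{supp}\nu$, and $(\Omega,\rho,\Phi)$.*

**Comparison with the literature.** The Hessian formulas of [7, 8] are unavailable here. The sets served by different particles may overlap, and $\mathcal W$ need not be differentiable in $X$. We use the Prékopa–Leindler inequality instead. The idea of bounding variances of potentials by such inequalities, and of localizing to convex pieces, comes from the stability theory of optimal transport [11, 12, 13]. Our pieces are adapted to the potential by Dudley's approximation scheme [14], which produces the factor $h^{-2}$.

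## 3 Optimality conditions for particle solutions

Let $\Delta_m:=\{\lambda\in\mathbb R_{\geq0}^{m+1}:\sum_j\lambda_j=1\}$.

**Definition 3.1.** A feasible $X$ is an *$r$-local minimizer* of (1.2) if no feasible $X'$ with $\max_i|x_i'-x_i|\le r$ has a smaller objective. It is a *local minimizer* if this holds for some $r>0$.

A feasible measure $\mu$ is *stationary* for (1.1) if there are $\lambda\in\Delta_m$ and a limiting gradient $\alpha$ at $\mu$ such that
$$
\sum_{j=0}^m\lambda_jg_j=0\quad\alpha\text{-a.e.},\qquad\lambda_j\mathcal G_j(\mu)=0\quad(j\ge1).\tag{3.1}
$$

By Proposition 2.3(ii), $\alpha$ couples general subgradients of the $\mathcal G_j$. Thus (3.1) is the multiplier condition in the calculus of [1]. It also gives $\mathbf 0_\mu\in\partial\mathcal L_\lambda(\mu)$, where $\mathbf 0_\mu=\mu\times\delta_0$.

**Theorem 3.2 (Semiconcave problems).** *Let $\mathcal G_0,\dots,\mathcal G_m$ be semiconcave with common constant $\Lambda$. Let $X\in B_R^N$ be an $r$-local minimizer of (1.2), with $r$ as in (2.3). For every limiting gradient $\alpha$ at $\mu_X$ there is $\lambda\in\Delta_m$ such that*
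$$
\|\alpha_\lambda\|_1\le C\Lambda\,\delta(N,r),\qquad\sum_{j\ge1}\lambda_j|\mathcal G_j(X)|\le C\Lambda\,r\,\delta(N,r),
$$
*with $C=C(d,R,m)$.*

A functional is of *transport type* if it has the form $\mathcal S+\sum_{l=1}^La_l\mathcal W_l$, where $\mathcal S$ is smooth, $a_l\ge0$, and the $\mathcal W_l$ are transport costs with $k$-regular references. Set
$$
\eta_N:=N^{-1/k}\quad(k\ge3),\qquad\eta_N:=\sqrt{\log N/N}\quad(k=2).
$$

**Theorem 3.3 (Residual and index).** *Let $\mathcal J$ be of transport type. For every $X\in B_R^N$, every limiting gradient $\xi$ at $\mu_X$, and every $\kappa\ge0$, with $I=\operatorname{ind}_\kappa\mathcal J(X)$,*
$$
\|\xi\|_1\le|\partial\mathcal J|(X)+C\Big(\sqrt{1+\kappa}\,N^{-1/k}+\frac IN\Big),\qquad
\|\xi\|_2\le|\partial\mathcal J|(X)+C\Big(\sqrt{1+\kappa}\,\eta_N+\sqrt{\frac IN}\Big).
$$
*One constant serves all convex combinations of finitely many given functionals of transport type.*

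Thus, suppose $|\partial\mathcal J|(X)=0$ and the residual $s=\|\xi\|_1$ exceeds a large multiple of $N^{-1/k}$. Then the curvature is below $-s^2N^{2/k}/C$ on a subspace of dimension at least $sN/C$.

**Theorem 3.4 (Transport problems).** *Let $\mathcal G_0,\dots,\mathcal G_m$ be of transport type, and let $X\in B_R^N$ be any local minimizer of (1.2). There are a limiting gradient $\alpha$ at $\mu_X$ and $\lambda\in\Delta_m$ such that*
$$
\|\alpha_\lambda\|_1\le CN^{-1/k},\qquad\|\alpha_\lambda\|_2\le C\eta_N,\qquad\lambda_j\mathcal G_j(X)=0\quad(j\ge1).
$$

**Corollary 3.5 (Consistency).** *Let $X^N\in B_R^N$ be $r_N$-local minimizers of (1.2), with $r_N>0$. Every cluster point of $(\mu_{X^N})$ is stationary for (1.1) in each of the following cases:*

*(i) the $\mathcal G_j$ are semiconcave and $r_NN^{2/(d-1)}\to\infty$;*

*(ii) the $\mathcal G_j$ are of transport type.*

*In case (ii), each reference may also be any compactly supported measure with a lower semicontinuous density.*

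### 3.1 Discussion

**Constraint qualifications.** None is imposed on (1.2). In the limit, $\lambda_0>0$ unless a convex combination of the active constraints has a vanishing limiting gradient. This cannot happen for a single Wasserstein ball of radius $\varepsilon>0$. On its boundary, limiting gradients of $\frac12W_2^2$ have $\|\xi\|_2=\varepsilon$, by Proposition 2.3(iv).

**Which theorem to use.** For an empirical reference, the constant in Theorem 3.4 depends on the dataset. The constant in Theorem 3.2 depends only on a bound on the data. The first theorem is therefore the relevant one when the dataset is at least as large as the particle system.

**Limitations.** We assume bounded configurations, which Sections 4.1 and 4.2 verify. Transport costs must enter with nonnegative weights. The conclusion is stationarity, and global optimality requires more structure. The $\|\cdot\|_1$ bounds are sharp, but we do not know whether the logarithm in $\eta_N$ is needed for $k=2$.

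### 3.2 Examples and sharpness

In this subsection $m=0$ and $\mathcal G_0=\frac12W_2^2(\cdot,\nu)$. Every general subgradient is then the law of $(x,x-y)$ under an optimal plan [1, Section 2.4]. Hence $\nu$ is the only stationary measure.

We use one observation twice. Suppose $\nu$ is the sum of $N$ pieces of mass $1/N$, with supports $K_i$ and barycenters $x_i$, and that
$$
|y-x_j|-|y-x_i|\ge2r\qquad(y\in K_i,\ j\ne i).\tag{3.2}
$$
If each particle moves by at most $r$, then $x_i'$ is still a nearest particle to every point of $K_i$. The same assignment stays optimal, so $\mathcal G_0(X')=\mathcal G_0(X)+\frac12\|X'-X\|^2$. Thus $X$ is an $r$-local minimizer.

**Example 3.6 (Theorem 3.2 is sharp for all $N$ and $r$).** Put $\ell=6\delta$ and $h=6\sqrt{r\delta}\le\ell$. Since $h^{d-1}\ell=6^d/N$, the lattice $h\mathbb Z^{d-1}\times4\ell\mathbb Z$ has at least $N$ points in $[0,24]^d$. Choose $N$ of them as particles, and let $\nu$ be uniform on the $2N$ points $x_i\pm\ell e_d$. Condition (3.2) holds because
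$$
\sqrt{\ell^2+h^2}-\ell\ge\frac{h^2}{3\ell}=2r.
$$
Every force has length $6\delta(N,r)$, while $R$ and $\Lambda$ depend only on $d$.

**Example 3.7 (A fixed problem with spurious limits).** Let $t_n=2^{-n}(1+\frac1{n+1})$. Starting from $[-2,2]$, replace at step $n$ each interval by its two end subintervals of length $2t_n$. The gaps created at step $n$ have length $2^{2-n}/(n(n+1))$. The resulting Cantor set $K$ has measure $2$. Let $\nu$ be uniform on $K^{d-1}\times[-1,1]$.

Step $n$ divides $\nu$ into $N=2^{n(d-1)}$ congruent columns. Place a particle at the center of each. For $y$ in column $i$ and $j\ne i$, we have $|y-x_j|^2-|y-x_i|^2\ge4^{-n}/n^2$. Hence (3.2) holds with
$$
r_N=\frac{N^{-2/(d-1)}}{C\log^2N}.
$$
These $r_N$-local minimizers converge to a measure on a hyperplane, which is not stationary. So the exponent in Corollary 3.5(i) is optimal even for one fixed functional. Moreover, Corollary 3.5(ii) fails for densities that are merely bounded and measurable.

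**Example 3.8 (Theorem 3.4 is sharp).** Let $\nu$ be uniform on a $k$-dimensional unit cube in $\mathbb R^d$. The points within distance $N^{-1/k}/C$ of the particles carry at most half of its mass. Therefore $\|\xi\|_1\ge N^{-1/k}/(2C)$ at every configuration.

## 4 Applications

### 4.1 Nonconvex distributionally robust optimization

Let $\nu\in\mathcal P(\mathbb R^d)$ be $k$-regular and consider
$$
\inf_\mu\ \mathcal S(\mu)\quad\text{subject to}\quad\tfrac12W_2^2(\mu,\nu)\le\tfrac12\varepsilon^2.\tag{4.1}
$$
Assume that $\nabla\tilde{\mathcal S}$ is $M$-Lipschitz on $L^2$ and bounded pointwise by $L$. One example is the negative mean–variance risk of a $C^2$ loss that is bounded together with its first two derivatives. No convexity is assumed. Put $s:=\|\nabla\mathcal S(\nu)\|_{L^2(\nu)}$. The radius condition below is the one in Polyak's convexity principle [18].

**Corollary 4.1.** *If $\varepsilon>0$ and $2M\varepsilon<s$, then every local minimizer of the particle version of (4.1) has value within $C\eta_N^2$ of the infimum over all probability measures in the ball.*

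*Proof.* Throughout the ball, the norm of $\nabla\mathcal S$ lies in $[s-M\varepsilon,s+M\varepsilon]$.

We first bound the particles. Freeze an optimal plan, and let $b_i$ be the barycenter of the mass assigned to $x_i$. Freezing shrinks the feasible set, so $X$ is a local minimizer of a smooth problem. Its Fritz John condition is
$$
\lambda_0\nabla\mathcal S(\mu_X)(x_i)+\lambda_1(x_i-b_i)=0.
$$
Taking norms gives $\lambda_0(s-M\varepsilon)\le\lambda_1\varepsilon$. Hence $|x_i-b_i|\le2L\varepsilon/s$, which yields an $R$ independent of $N$.

By Theorem 3.4 and Proposition 2.3(iv), there are an optimally coupled pair $Z\sim\mu_X$, $Y\sim\nu$ and a new $\lambda\in\Delta_1$ with
$$
\|\lambda_0\nabla\tilde{\mathcal S}(Z)+\lambda_1(Z-Y)\|_{L^2}\le C\eta_N.
$$
Thus $\lambda_1\varepsilon\ge\lambda_0(s-M\varepsilon)-C\eta_N$. Since $s-M\varepsilon>M\varepsilon$, the number $\sigma:=\lambda_1-M\lambda_0$ is bounded below by a positive constant for large $N$. The constraint is then active. Therefore $\lambda_1\varepsilon\le\lambda_0(s+M\varepsilon)+C\eta_N$, and $\lambda_0$ is also bounded below.

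The function $Z'\mapsto\lambda_0\tilde{\mathcal S}(Z')+\frac{\lambda_1}2\|Z'-Y\|_{L^2}^2$ is $\sigma$-strongly convex, and its gradient at $Z$ has norm at most $C\eta_N$. Given a feasible $\mu'$, realize $(Z,Y,Z')$ by gluing, with $Z'\sim\mu'$ and $\|Z'-Y\|_{L^2}\le\varepsilon$. Then
$$
\lambda_0\big(\mathcal S(\mu')-\mathcal S(\mu_X)\big)\ge-\frac{(C\eta_N)^2}{2\sigma}.
$$
The remaining finitely many $N$ are absorbed into $C$. ∎

The order $N^{-2/k}$ cannot be improved, even by global minimization. For $\nu$ as in Example 3.8, $W_2^2(\mu_X,\nu)$ exceeds the squared distance between the means by at least $N^{-2/k}/C$. A nonzero linear objective therefore loses that order.

### 4.2 Free-support barycenters

**Corollary 4.2.** *Let $\mathcal J=\frac12\sum_la_lW_2^2(\cdot,\nu_l)$, with $a_l>0$, $\sum_la_l=1$, and $d$-regular $\nu_l$. Suppose $\nu_1$ has a density bounded by $\bar\rho$. Then every cluster point $\mu$ of particle local minimizers, as $N\to\infty$, has a density bounded by $a_1^{-d}\bar\rho$. Its optimal maps $T_l$ to the $\nu_l$ satisfy the fixed-point equation $\sum_la_lT_l=\mathrm{Id}$ of [20].*

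*Proof.* Fix optimal plans with conditional laws $\gamma_{l,i}$ and barycenters $b_{l,i}$. At a local minimizer, $x_i=\sum_la_lb_{l,i}$, so the particles are bounded.

Put $\tau_i(y)=a_1y+\sum_{l\ge2}a_lb_{l,i}$. By monotonicity of optimal plans, $(x_i-x_j)\cdot(\tau_i(y)-\tau_j(y'))\ge0$ for $y\in\operatorname{supp}\gamma_{1,i}$ and $y'\in\operatorname{supp}\gamma_{1,j}$. Images belonging to distinct positions are thus separated by a hyperplane. Hence $\frac1N\sum_i(\tau_i)_\#\gamma_{1,i}$ has density at most $a_1^{-d}\bar\rho$.

Since $\tau_i(y)-x_i=a_1(y-b_{1,i})$, inequality (C.1) with $I=\kappa=0$ shows that this measure is within $CN^{-1/d}$ of $\mu_X$ in $W_1$. The density bound passes to the limit. The equation follows from Corollary 3.5, Proposition 2.3(iv), and Brenier's theorem. ∎

### 4.3 Noisy particle descent

Let $\mathcal J$ be semiconcave, let $r$ be as in (2.3), and let $X^0$ have a density on $B_R^N$. With independent $\omega_i^t$ uniform on $B_1$ and the convention $0/0=0$, iterate
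$$
x_i^{t+1}=x_i^t+\frac r2\Big(\omega_i^t-\frac{\nabla_{x_i}\mathcal J(X^t)}{|\nabla_{x_i}\mathcal J(X^t)|}\Big).
$$
Let $\tau$ be the first time a particle leaves $B_R$. Let $\operatorname{res}(X)$ be the largest value of $\|\xi\|_1$ over limiting gradients at $\mu_X$.

**Corollary 4.3.** *For every $T\ge1$,*
$$
\frac1T\,\mathbb E\sum_{t<\min(T,\tau)}\operatorname{res}(X^t)\le C(d,R)\,\Lambda\Big(\delta(N,r)+\frac1{rT}\Big).
$$

*Proof.* Each iterate has a density, so the particle gradient exists almost surely. By (2.2), $\bar g_i=N\nabla_{x_i}\mathcal J(X^t)$ for every limiting gradient. By Proposition 2.4, each step before $\tau$ lowers $\mathcal J$, in conditional expectation, by at least $r\operatorname{res}(X^t)/C-C\Lambda r\delta$. Sum over $t$, and note that $\mathcal J$ oscillates by at most $C\Lambda$ on $B_{R+1}^N$. ∎

## Appendix A. Auxiliary results

The first lemma is a form of Dudley's approximation theorem [14].

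**Lemma A.1.** *Let $u$ be convex and $L$-Lipschitz on a convex body $K\subset\mathbb R^k$, and let $h\in(0,1]$. Up to a null set, $K$ can be partitioned into at most $C(K,L)h^{-k}$ convex sets, on each of which $0\le u-\ell\le h^2$ for some affine $\ell$.*

*Proof.* The points $z+p$, with $z\in\operatorname{int}K$ and $p\in\partial u(z)$, form a bounded set. Choose a maximal $h$-separated family $z_j+p_j$ in it. This family has at most $Ch^{-k}$ members. Put $\ell_j(z)=u(z_j)+p_j\cdot(z-z_j)\le u(z)$. For every $(z,p)$ there is $j$ such that
$$
u(z)-\ell_j(z)\le(p-p_j)\cdot(z-z_j)\le\tfrac14|z+p-z_j-p_j|^2\le h^2.
$$
Partition $K$ according to which $\ell_j$ is largest. ∎

**Lemma A.2.** *Let $P$ be a bounded convex set of positive volume. Let $u_+,u_-,u_0$ be bounded measurable functions on $P$ with*
$$
u_0\big(\tfrac{z+z'}2\big)\le\tfrac12\big(u_+(z)+u_-(z')\big)\qquad(z,z'\in P).
$$
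*Put $A=\frac12(u_++u_-)$, $D=\frac12(u_+-u_-)$, and $b=A-u_0\ge0$. Suppose that $b\le h^2/2$, and that $A-\ell$ has oscillation at most $2h^2$ for some affine $\ell$. Then*
$$
\min_{a\in\mathbb R}\int_P|D-a|^2\,dz\le4e^2h^2\int_Pb\,dz.
$$

*Proof.* Subtract $\ell$ from all three functions. The Prékopa–Leindler inequality gives
$$
\Big(\int_Pe^{-u_0/h^2}\Big)^2\ge\int_Pe^{-u_+/h^2}\int_Pe^{-u_-/h^2}.
$$
Let $\pi$ be the probability measure on $P$ proportional to $e^{-A/h^2}$. Using $e^s\le1+2s$ on $[0,1]$,
$$
1+\frac{4\,\mathbb E_\pi b}{h^2}\ge\big(\mathbb E_\pi e^{b/h^2}\big)^2\ge\iint\cosh\frac{D(z)-D(z')}{h^2}\,d\pi(z)\,d\pi(z')\ge1+\frac{\operatorname{Var}_\pi D}{h^4}.
$$
The claim follows because the density of $\pi$ varies by a factor of at most $e^2$. ∎

## Appendix B. Proofs for Section 2

### Proof of Proposition 2.3

(i) A continuous concave function on an open convex subset of a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set [17]. So every $Z\sim\mu$ is an $L^2$-limit of points $Z_n$ at which all lifts are differentiable. By (2.1), $|\nabla\tilde{\mathcal G}_j(Z_n)|\le\Lambda(1+2|Z_n|)$ almost surely. The joint laws thus have uniformly integrable second moments and are relatively compact in $W_2$. The pointwise bound passes to every limit. The last claim follows from this bound and a diagonal argument.

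(ii) At each $\mu_n$, the gradient of $\mathcal L_\lambda$ is $\sum_j\lambda_j\nabla\mathcal G_j(\mu_n)$. It induces a regular subgradient, and $\mathcal L_\lambda$ is continuous.

(iii) At $\mu_n$, inequality (2.2) is the tangent inequality for a concave function. Couple the gradient at $\mu_n$ optimally to $(Z,G)$, glue with $Z'$, and pass to the limit. Moving whole particles in (2.2) gives $\mathcal J(X+v)\le\mathcal J(X)+\langle\bar g,v\rangle+\frac\Lambda2\|v\|^2$ for small $v$. Now take $v=-t\bar g$.

(iv) For a smooth functional, choose representatives converging in $L^2$ and use continuity of the gradient.

For a transport cost, realize an optimal plan $\gamma_n$ at $\mu_n$ as $(Z_n,Y_n)$. The differentiable function $Z'\mapsto\mathbb E\,c(Z',Y_n)$ majorizes the lift and touches it at $Z_n$. Hence the gradient of the lift is $\nabla_xc(Z_n,Y_n)$. A subsequence of $\gamma_n$ converges in $W_2$. Its limit is optimal, because $c$ is continuous with at most quadratic growth and $\mathcal W$ is continuous. ∎

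### Proof of Proposition 2.4

Dividing $\mathcal J$ by $\Lambda$, we may assume $\Lambda=1$. Put $h=\sqrt{r\delta}$. Then $r\le h\le1$ and $h^{1-d}=N\delta$.

*Step 1: half-particles.* Let $s_i=\int|g-\bar g_i|\,d\xi_i$. Some coordinate of $g$ has mean absolute deviation at least $s_i/d$ about its mean, hence at least $s_i/(2d)$ about a median. Split $\xi_i$ at that median into two halves of equal mass, dividing an atom if necessary. The means of the halves are $\bar g_i\pm a_i$, where
$$
\frac{s_i}{2d}\le|a_i|\le1+2R.\tag{B.1}
$$
Put $b_i=x_i-\bar g_i$ and $y_i^\pm=b_i\mp a_i$.

Let $X'\in B_{R+1}^N$. Assign the $2N$ halves to the new particles by a map $\sigma$, two halves to each particle. Inequality (2.2) is linear in $G$, so completing the square gives
$$
\mathcal J(X')-\mathcal J(X)\le\frac1{4N}\sum_{i,\pm}\Big(|x'_{\sigma(i,\pm)}-y_i^\pm|^2-|x_i-y_i^\pm|^2\Big).
$$
For $\sigma(i,\pm)=i$, the right side equals $\langle\bar g,X'-X\rangle+\frac12\|X'-X\|^2$.

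*Step 2: exchanges.* Exchanging a half $y$ of particle $i$ with a half $y'$ of particle $j$ adds $\frac1{2N}(x_i'-x_j')\cdot(y-y')$ to the right side. The best of the four exchanges adds $\frac1{2N}\Theta_{ij}(x_i'-x_j')$, where
$$
\Theta_{ij}(z):=z\cdot(b_i-b_j)-|z\cdot a_i|-|z\cdot a_j|.
$$
So for every family $\mathcal M$ of disjoint pairs,
$$
\mathcal J(X')-\mathcal J(X)\le\langle\bar g,X'-X\rangle+\tfrac12\|X'-X\|^2+\frac1{2N}\sum_{\{i,j\}\in\mathcal M}\Theta_{ij}(x_i'-x_j').\tag{B.2}
$$
Taking $X'=X$ and a single pair shows that $\Theta_{ij}(x_i-x_j)\ge0$.

*Step 3: choice of partners.* Consider the segments $T_i=x_i+b_i+[-\frac12,\frac12]a_i$. Let $\mathcal M$ be a maximal family of disjoint pairs with $\operatorname{dist}(T_i,T_j)\le h$.

The $h/2$-neighborhoods of the unmatched segments are disjoint and lie in a ball of radius $C$. Each has volume at least $|a_i|h^{d-1}/C$. Hence
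$$
\sum_{i\text{ unmatched}}|a_i|\le Ch^{1-d}=CN\delta.\tag{B.3}
$$

For $\{i,j\}\in\mathcal M$, put $z_0=x_i-x_j$. There are $p,p'\in[-\frac12,\frac12]$ such that $w=b_i+pa_i-b_j-p'a_j$ satisfies $|z_0+w|\le h$. For every $z$,
$$
\Theta_{ij}(z)\le z\cdot w-\tfrac12|z\cdot a_i|-\tfrac12|z\cdot a_j|.
$$
At $z=z_0$ this gives $z_0\cdot w\ge0$, and therefore $|z_0|,|w|\le h$.

Now let $X'=X+\frac r2(u+\omega)$ and $z=x_i'-x_j'$. Then $|z|\le h+2r\le3h$, so
$$
\Theta_{ij}(z)\le3r\delta-\tfrac12|z\cdot a_i|-\tfrac12|z\cdot a_j|.\tag{B.4}
$$

*Step 4: averaging.* A symmetric random variable $S$ satisfies $\mathbb E|t+S|\ge\mathbb E|S|$ for every real $t$. Conditioning on $\omega_j$ therefore gives
$$
\mathbb E|z\cdot a_i|\ge\tfrac r2\,\mathbb E|\omega_i\cdot a_i|\ge r|a_i|/C,
$$
and likewise for $a_j$. Insert this and (B.4) into (B.2), and use $r^2\le r\delta$:
$$
\mathbb E\,\mathcal J(X')-\mathcal J(X)\le\frac r2\langle\bar g,u\rangle+Cr\delta-\frac r{CN}\sum_{i\text{ matched}}|a_i|.
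$$
By (B.1) and (B.3), this is the claimed bound on the mean.

By (2.1), changing one $\omega_i$ changes $\mathcal J(X')$ by at most $Cr/N$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal J(X')\le Cr^2/N\le Cr^2\delta^2$, since $d\ge2$. ∎

### Proof of Proposition 2.6

By homogeneity, it suffices to treat $v$ with $\max_i|v_i|\le1$. Let $\Lambda$ bound $\nabla_{xx}^2c$ on $B_{R+1}\times\operatorname{supp}\nu$, and also the Hessian of $(x,z)\mapsto c(x,\Phi(z))$ on $B_{R+1}\times\Omega$. All limits are taken as $t\searrow0$, with $N,X,h,v$ fixed.

*Step 1: duality.* For $|t|\le1$, put
$$
f_i^t(y)=-c(x_i+tv_i,y)+\tfrac\Lambda2t^2|v_i|^2,\qquad\Psi(t)=\tfrac\Lambda2t^2\|v\|^2-\mathcal W(X+tv).
$$
On $\operatorname{supp}\nu$, each $f_i^t$ is convex in $t$. Kantorovich duality gives
$$
\Psi(t)=\min_{\psi\in\mathbb R^N,\ \sum_i\psi_i=0}\int\max_i(f_i^t-\psi_i)\,d\nu.
$$
Choose a minimizer $\psi^t$, and define
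$$
U^t=\max_i(f_i^t-\psi_i^t),\qquad\bar U=\max_i\big(f_i^0-\tfrac12(\psi_i^t+\psi_i^{-t})\big),\qquad E_t=\Psi(t)+\Psi(-t)-2\Psi(0).
$$
Then
$$
D^2\mathcal W(X)[v]=\Lambda\|v\|^2-\liminf_{t\searrow0}E_t/t^2.\tag{B.5}
$$

The functions
$$
b=\tfrac12(U^t+U^{-t})-\bar U,\qquad e_i^\pm=U^{\pm t}-f_i^{\pm t}+\psi_i^{\pm t}
$$
are nonnegative on $\operatorname{supp}\nu$. We have $\int\bar U\,d\nu\ge\Psi(0)=\frac1N\sum_i\int f_i^0\,d\gamma_i$. Together with convexity in $t$, this gives
$$
\int b\,d\nu\le\tfrac12E_t,\qquad\frac1N\sum_i\int(e_i^++e_i^-)\,d\gamma_i\le E_t.\tag{B.6}
$$
These functions are Lipschitz on $\operatorname{supp}\nu$ uniformly in $t$, and $E_t\to0$. Hence $b\to0$ uniformly on $\operatorname{supp}\nu$, and $e_i^\pm\to0$ uniformly on $\operatorname{supp}\gamma_i$.

On $\operatorname{supp}\gamma_i$ we have $U^0=f_i^0-\psi_i^0$, so $U^{\pm t}-U^0=\psi_i^0-\psi_i^{\pm t}+o(1)$ there. These $N$ supports cover $\Phi(\Omega)$. On each component of $\Omega$, the range of $(U^{\pm t}-U^0)\circ\Phi$ is thus an interval covered by $N$ intervals of length $o(1)$. Its length tends to zero.

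*Step 2: Prékopa–Leindler on adapted pieces.* On $\Omega$, define
$$
u_\pm=U^{\pm t}\circ\Phi+\tfrac\Lambda2|z|^2,\qquad u_0=\bar U\circ\Phi+\tfrac\Lambda2|z|^2,\qquad u=U^0\circ\Phi+\tfrac\Lambda2|z|^2.
$$
The functions $(t,z)\mapsto f_i^t(\Phi(z))+\frac\Lambda2|z|^2$ are jointly convex over each component of $\Omega$. So on each component, $u_+,u_-,u_0$ satisfy the midpoint hypothesis of Lemma A.2. Also, $u$ is convex and $C$-Lipschitz there.

Apply Lemma A.1 to $u$ on each component. This gives a partition of $\Omega$ into at most $Ch^{-k}$ convex pieces, independent of $t$ and $v$. By Step 1, the other hypotheses of Lemma A.2 hold on every piece for small $t$.

Let $D=\frac12(U^t-U^{-t})\circ\Phi$. Sum the conclusion of Lemma A.2 over the pieces, and use the bounds on $\rho$ and (B.6). We obtain a function $\chi$, constant on each piece, such that
$$
\int_\Omega|D-\chi|^2\rho\,dz\le Ch^2E_t.\tag{B.7}
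$$

*Step 3: the subspace.* Equip $\{1,\dots,N\}\times\Omega$ with the measure $\beta=\frac1N\sum_i\delta_i\times\beta_i$. Its second marginal is $\rho\,dz$, and $\Phi_\#\beta_i\le\gamma_i$. Put
$$
w_v(i,z)=(g_i(z)-\hat g_i)\cdot v_i.
$$
In $L^2(\beta)$, this function is orthogonal to all functions of $i$, and $\|w_v\|_{L^2(\beta)}^2=\langle v,\Sigma v\rangle$. Let $V_h$ consist of the $v$ for which $w_v$ is also orthogonal to the indicator of every piece. Its codimension is at most $Ch^{-k}$.

By the definition of $e_i^\pm$,
$$
D(z)=-t\,g_i(z)\cdot v_i-\tfrac12(\psi_i^t-\psi_i^{-t})+\tfrac12(e_i^+-e_i^-)(\Phi(z))+O(t^2).
$$
By (B.6) and uniform convergence, $\|e^\pm\circ\Phi\|_{L^2(\beta)}^2\le o(1)E_t$. For $v\in V_h$, take the inner product of the last display with $w_v$ and use (B.7):
$$
t\,\|w_v\|_{L^2(\beta)}\le(Ch+o(1))\sqrt{E_t}+O(t^2).
$$
Hence $\langle v,\Sigma v\rangle\le Ch^2\liminf E_t/t^2$. Together with (B.5), this proves the proposition. ∎

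## Appendix C. Proofs for Section 3

### Proof of Theorem 3.2

Let $\xi^j$ be the law of $(x,g_j)$ under $\alpha$, with conditional means $\bar g^j$. Fix $u$ with $|u_i|\le1$. By Proposition 2.4, Chebyshev's inequality, and a union bound, there is one outcome $X'$ such that, for all $j$,
$$
\mathcal G_j(X')\le\mathcal G_j(X)+\frac r2\langle\bar g^j,u\rangle-\frac rC\operatorname{spl}(\xi^j)+C\Lambda r\delta.
$$
Each particle has moved by at most $r$. So either $\mathcal G_0(X')\ge\mathcal G_0(X)$, or $\mathcal G_j(X')>0$ for some $j\ge1$.

Put $s_0=0$ and $s_j=|\mathcal G_j(X)|$ for $j\ge1$. We have shown that, for every $u$,
$$
\max_{\lambda\in\Delta_m}\sum_j\lambda_j\Big(-s_j+\frac r2\langle\bar g^j,u\rangle-\frac rC\operatorname{spl}(\xi^j)\Big)\ge-C\Lambda r\delta.
$$
By von Neumann's minimax theorem, one $\lambda$ works for all $u$. Minimizing over $u$ gives
$$
\sum_j\lambda_js_j+\frac r{2N}\sum_i\Big|\sum_j\lambda_j\bar g_i^j\Big|+\frac rC\sum_j\lambda_j\operatorname{spl}(\xi^j)\le C\Lambda r\delta.
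$$
Both claims follow, since
$$
\|\alpha_\lambda\|_1\le\frac1N\sum_i\Big|\sum_j\lambda_j\bar g_i^j\Big|+\sum_j\lambda_j\operatorname{spl}(\xi^j).\qquad∎
$$

### Proof of Theorem 3.3

Write $\mathcal J=\mathcal S+\sum_la_l\mathcal W_l$, omitting terms with $a_l=0$. Fix $l$ and any optimal plan for $\mathcal W_l$, with covariance matrix $\Sigma$. Proposition 2.6 and semiconcavity of the other terms give
$$
D^2\mathcal J(X)[v]\le C\|v\|^2-\frac{\langle v,a_l\Sigma v\rangle}{Ch^2}\qquad(v\in V_h).
$$

Let $\theta_1\ge\dots\ge\theta_{Nd}$ be the eigenvalues of $a_l\Sigma$. They are all at most $C$. Let $F$ be the span of the eigenvectors with eigenvalue above $C(C+\kappa)h^2$. On $F\cap V_h$ the curvature is below $-\kappa$, so $\dim F\le I+Ch^{-k}$.

For $n\ge2C$, choose $h$ with $Ch^{-k}=n/2$. For smaller $n$, use the bound $\theta_1\le C$. In both cases,
$$
\theta_{I+n}\le C(1+\kappa)\,n^{-2/k}\qquad(1\le n\le Nd-I).
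$$
Summing these bounds, and their square roots, gives
$$
\begin{aligned}
\frac1N\sum_i\sqrt{a_l\operatorname{tr}\Sigma_i}&\le\frac1N\sum_n\sqrt{\theta_n}\le C\Big(\frac IN+\sqrt{1+\kappa}\,N^{-1/k}\Big),\\
\frac1N\sum_ia_l\operatorname{tr}\Sigma_i&=\frac1N\sum_n\theta_n\le C\Big(\frac IN+(1+\kappa)\eta_N^2\Big).
\end{aligned}\tag{C.1}
$$

A sum of continuous concave functions is Fréchet differentiable only where each summand is. So, by compactness as in Proposition 2.3(i), $\xi$ comes from a limiting gradient of the tuple of summands. By Proposition 2.3(iv), it is the law of
$$
\Big(x,\ \nabla\mathcal S(\mu_X)(x)+\sum_la_lg_l\Big),
$$
where each $(x,g_l)$ is induced by an optimal plan. For $p=1,2$, the triangle inequality and Proposition 2.3(iii) give
$$
\|\xi\|_p\le|\partial\mathcal J|(X)+\sum_la_l\big\|g_l-\mathbb E[g_l\mid x]\big\|_{L^p}.
$$
Now apply (C.1), using $a_l\le C\sqrt{a_l}$. Only upper bounds on the coefficients were used, which gives the stated uniformity. ∎

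### Proof of Theorem 3.4

We follow the penalty method of [21]. Define
$$
H_0=\mathcal G_0+\|\cdot-X\|^2,\qquad H_j=\mathcal G_j\ \ (j\ge1),\qquad p_n(s)=s_0+\frac n2\sum_{j\ge1}(s_j^+)^2.
$$
Let $X^n$ minimize $p_n\circ H$ on a small closed ball around $X$ on which $X$ solves (1.2).

Since $p_n(H(X^n))\le\mathcal G_0(X)$, every cluster point $X'$ is feasible and satisfies $\mathcal G_0(X')+\|X'-X\|^2\le\mathcal G_0(X)$. Hence $X^n\to X$, and $X^n$ is an unconstrained local minimizer for large $n$. Let $\hat\lambda=\nabla p_n(H(X^n))$, and let $\lambda^n\in\Delta_m$ be its normalization.

*First order.* The function $p_n$ is $C^1$ and $H$ is locally Lipschitz. So minimality gives $\hat\lambda\cdot(H(X')-H(X^n))\ge-o(\|X'-X^n\|)$. Consequently,
$$
|\partial\mathcal L_{\lambda^n}|(X^n)\le2\|X^n-X\|.
$$

*Second order.* Choose a supergradient of each semiconcave function $H_j$ at $X^n$, and let $v$ be orthogonal to these $m+1$ vectors. For some $K$ and all small $|t|$,
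$$
d_j(t):=H_j(X^n+tv)-H_j(X^n)\le Kt^2.
$$
Put $d_j^M=\max(d_j,-Mt^2)$. Since $p_n$ is nondecreasing in each variable,
$$
0\le p_n\big(H(X^n)+d^M(t)\big)-p_n\big(H(X^n)\big)=\hat\lambda\cdot d^M(t)+o(t^2).
$$
Choose $M$ so that $M\hat\lambda_j>1+K\sum_{j'}\hat\lambda_{j'}$ whenever $\hat\lambda_j>0$. For small $|t|$, the last inequality then forces $d_j^M=d_j$ for all such $j$. Thus $\hat\lambda\cdot d(t)\ge-o(t^2)$ for both signs of $t$. It follows that $D^2\mathcal L_{\lambda^n}(X^n)[v]\ge-2\|v\|^2$, and hence
$$
\operatorname{ind}_2\mathcal L_{\lambda^n}(X^n)\le m+1.
$$

*Conclusion.* Let $\alpha^n$ be a limiting gradient of $(\mathcal G_0,\dots,\mathcal G_m)$ at $\mu_{X^n}$. Theorem 3.3, applied in $B_{R+1}$ with $\kappa=2$, gives
$$
\|\alpha^n_{\lambda^n}\|_1\le2\|X^n-X\|+CN^{-1/k},\qquad\|\alpha^n_{\lambda^n}\|_2\le2\|X^n-X\|+C\eta_N.
$$
By Proposition 2.3(i), a subsequence of $(\lambda^n,\alpha^n)$ converges, and its limit satisfies the claimed bounds. If $\mathcal G_j(X)<0$, then $\lambda_j^n=0$ for large $n$. ∎

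### Proof of Corollary 3.5

In case (i), apply Theorem 3.2 with $r=\min(r_N,N^{-1/d})$, so that $\delta(N,r)\to0$. In case (ii), apply Theorem 3.4. Either way, we obtain $(\lambda^N,\alpha^N)$ whose residuals and complementarity errors tend to zero. By Proposition 2.3(i) and continuity of the $\mathcal G_j$, a subsequential limit is feasible and satisfies (3.1).

Finally, suppose a reference has a compactly supported, lower semicontinuous density. For every $\tau>0$, it dominates a regular measure of mass at least $1-\tau$, with constant density on each of finitely many disjoint cubes. Proposition 2.6 and (C.1) hold for the corresponding matrices $\Sigma_i$. Since the forces are bounded,
$$
\int\big|\nabla_xc-\mathbb E[\nabla_xc\mid x]\big|^2d\gamma\le\frac1N\sum_i\int|\nabla_xc(x_i,y)-\hat g_i|^2d\gamma_i(y)\le\frac1N\sum_i\operatorname{tr}\Sigma_i+C'\tau,
$$
where $C'$ does not depend on $\tau$. The proofs of Theorems 3.3 and 3.4 then give $\|\alpha_\lambda\|_2\le C_\tau\eta_N+C'\sqrt\tau$, after enlarging $C'$. Let $\tau=\tau_N$ tend to zero slowly enough, and conclude as before. ∎
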